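# On the Number of Samples in Causal Discovery with Random Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for causal discovery usually assume strong faithfulness, which is known to fail on much of the parameter space of a linear Gaussian model. This leaves open how many samples are needed when the edge weights are typical. We answer this question for models with an arbitrary graph, unknown noise variances and independent random weights, assuming polynomial bounds on the weight densities, the covariance matrix and its inverse. If the graph has $p$ nodes and the undirected cliques of its essential graph have at most $s$ nodes, our algorithm recovers the essential graph from $p^{2s+O(1)}$ samples, with no restriction on degrees. Conversely, for every fixed $s$, any estimator needs $\Omega(p^{2s+3})$ samples, so the coefficient of $s$ in the exponent is optimal. The upper bound also holds with $s$ replaced by the number of nodes on the longest path of covered edges, which can be two even when $s$ is linear in $p$.

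## 1 Introduction

Observational data generally determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The target of causal discovery is therefore the *essential graph*, which represents the equivalence class. Recovering it usually relies on faithfulness, the assumption that every conditional independence (CI) in the distribution is forced by the graph. In linear Gaussian models, faithfulness holds with probability one when the edge weights have a joint density (Spirtes et al., 2000).

With finitely many samples, a small partial correlation cannot be told apart from zero. Guarantees for the PC algorithm thus assume *strong faithfulness*, a lower bound on the partial correlations that the graph does not force to vanish (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007). Random weights do not justify this assumption. Uhler et al. (2013) showed that it fails on a large fraction of the parameter space. They concluded that this limits the PC algorithm and possibly other methods as well.

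Their work leaves open whether the difficulty belongs to particular algorithms or to the estimation problem. *If the weights are random, how many samples does it take to recover the essential graph?*

In this work, we show that the answer is $p^{2s+\Theta(1)}$ for every fixed $s$ in polynomially conditioned models. Here $p$ is the number of nodes, $s$ bounds the size of the undirected cliques in the essential graph, and the additive term in the exponent is bounded independently of $s$. The upper bound is attained by an algorithm we call *Tail Peeling*. It runs in polynomial time for fixed $s$, even on dense graphs. The lower bound applies to every estimator, regardless of its running time.

To see the difficulty in the upper bound, consider running a CI-based algorithm on data and taking a union bound over its tests. Some nonzero partial correlations are tiny for typical weights, for example the correlation between the ends of a long path. Tests of these correlations have outcomes that depend on the weights, and so does the choice of all later tests. A union bound over the tests of one fixed run then no longer applies.

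Tail Peeling avoids this by removing a set of nodes only after certifying that the set is closed under descendants. Individual tests remain unpredictable, but with high probability the sequence of removed sets depends on the graph alone.

### 1.1 Related works

Several finite-sample results replace strong faithfulness by another condition on the parameters. Examples are the permutation beta-min condition (van de Geer and Bühlmann, 2013), the strong sparsest Markov representation condition (Raskutti and Uhler, 2018), and path faithfulness (Sondhi and Shojaie, 2019). Optimal rates are known under equal noise variances (Gao et al., 2022), and for polytrees and polyforests with a faithfulness margin (Wang et al., 2024; Gao et al., 2025). We assume neither a margin nor equal variances.

The closest work concerns exact CI oracles. Shiragur et al. (2024) learn DAGs without covered edges using polynomially many tests. Zhang et al. (2024) introduced the parameter $s$ for testing membership in an equivalence class. Franquesa Monés et al. (2026) learn the essential graph with $p^{O(s)}$ tests and prove that $2^{\Omega(s)}$ are necessary. These results do not bound the sample size.

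We use two techniques from that line of work. One is to test relative to an ancestrally closed set while enumerating at most $s$ further nodes. The other is to build hard instances by deleting an edge from an arbitrarily ordered clique. Recursive removal of nodes using Markov boundaries appears in Mokhtarian et al. (2021).

Our model is a form of smoothed analysis (Spielman and Teng, 2004), in the bounded-density formulation of Beier and Vöcking (2004). The lower bound uses the Wishart prior of Geiger and Heckerman (2002) and the Savage–Dickey density ratio (Dickey, 1971).

### 1.2 Organization

Section 2 defines the model and Section 3 states the results. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bound, and Section 6 discusses what remains open. The appendices contain the proofs of the lemmas and a worked example.

## 2 Preliminaries

### 2.1 Graph definitions

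Let $\mathcal G$ be a DAG on a set $V$ of $p\ge2$ nodes. We write $\mathrm{Pa}$, $\mathrm{Anc}$ and $\mathrm{Des}$ for parents, ancestors and descendants. Square brackets include the argument, as in $\mathrm{Pa}[v]=\mathrm{Pa}(v)\cup\{v\}$. For the analysis we fix a topological order of $\mathcal G$. Unless another order is named, "first" and "last" refer to it.

A set $A$ is a *prefix set* if $\mathrm{Anc}[A]=A$. Its *moral graph* $M_A$ joins two nodes of $A$ if they are adjacent in $\mathcal G$ or have a common child in $A$. An edge of $M_A$ is *spurious* if its endpoints are not adjacent in $\mathcal G$.

In an undirected graph, $N(Y)$ denotes the nodes outside $Y$ with a neighbor in $Y$. The *components* of a node set are those of the subgraph it induces. A node is *simplicial* if its neighbors form a clique.

### 2.2 Markov equivalence classes

A *v-structure* is a triple $u\to w\leftarrow u'$ with $u,u'$ non-adjacent. Two DAGs are Markov equivalent if and only if they have the same adjacencies and v-structures (Verma and Pearl, 1990). The essential graph $\mathcal E(\mathcal G)$ directs exactly those edges on whose direction all equivalent DAGs agree. It is computable in polynomial time from the adjacencies and v-structures (Meek, 1995). Let $s(\mathcal G)$ be the largest size of a clique of $\mathcal E(\mathcal G)$ with only undirected edges.

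A *covered path* is a sequence $y_1,\dots,y_t$ with $\mathrm{Pa}(y_{i+1})=\mathrm{Pa}[y_i]$ for $i<t$. Let $c(\mathcal G)$ be the largest such $t$. Then

$$c(\mathcal G)\le s(\mathcal G).$$

Indeed, the nodes of a covered path form a clique, and consecutive nodes are joined by undirected edges of $\mathcal E(\mathcal G)$ (Chickering, 1995). No directed edge of an essential graph joins two nodes connected by an undirected path (Andersson et al., 1997).

The gap can be large. The DAG on $\{1,\dots,p\}$ with $i\to j$ whenever $i<j\le2i$ has no v-structures, and $s(\mathcal G)=\lfloor p/2\rfloor+1$. Its only covered edges are $2i-1\to2i$, so $c(\mathcal G)=2$.

We use two standard facts about d-separation (Lauritzen, 1996).

- **Local Markov property.** If $\mathrm{Pa}(u)\subseteq Z$, $w\notin Z$, and $Z\cup\{w\}$ is disjoint from $\mathrm{Des}[u]$, then $Z$ d-separates $u$ and $w$.
- **Moralization.** A set $Z$ d-separates $u$ and $w$ if and only if it separates them in the moral graph of $\mathrm{Anc}[Z\cup\{u,w\}]$.

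### 2.3 Linear Gaussian models with random weights

The data follow the equations

$$X_v=\sum_{u\in\mathrm{Pa}(v)}\beta_{uv}X_u+\varepsilon_v,$$

with independent noises $\varepsilon_v\sim\mathcal N(0,\sigma_v^2)$. A *$\phi$-random model* consists of a DAG, positive noise variances, and one probability density bounded by $\phi\ge1$ for each edge. The weights are drawn once, independently, from these densities. The learner then sees $n$ independent samples of $X$. It does not know the DAG, the variances or the densities.

Let $\Sigma$ be the covariance matrix of $X$, and put $\Theta^B=(\Sigma_{BB})^{-1}$ for $B\subseteq V$. If $B\setminus\{u,w\}$ d-separates $u,w\in B$, then $\Theta^B_{uw}=0$. With $r_v=e_v-\sum_u\beta_{uv}e_u$, every prefix set $A$ satisfies

$$\Theta^A=\sum_{v\in A}\sigma_v^{-2}\,r_vr_v^\top. \tag{1}$$

In particular, $\Theta^A$ vanishes on the non-edges of $M_A$. For $\kappa\ge1$, define the event

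$$\Omega_\kappa=\{\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.$$

Since $\sigma_v^2=r_v^\top\Sigma r_v\le\Sigma_{vv}$, this event implies $\kappa^{-1}\le\sigma_v^2\le\kappa$ and $\|r_v\|\le\kappa$.

We write $x\lesssim y$ if $x\le(p\kappa\phi)^Cy$ for an absolute constant $C$. Hats denote quantities computed from the sample covariance matrix.

**Fact 1** (Davidson and Szarek, 2001). Let $m\ge p$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times p$ standard Gaussian matrix are within $\sqrt p+t$ of $\sqrt m$.

## 3 Main results

Throughout, $\ell\ge1$ is an integer and

$$Q=\sum_{i=0}^{\ell}\binom pi.$$

**Theorem 1.** There is an absolute constant $C$ with the following property. Consider a $\phi$-random model with $c(\mathcal G)\le\ell$, which holds in particular if $s(\mathcal G)\le\ell$. Given $\ell,\kappa,\phi$, a number $\delta\in(0,1)$, and

$$n\ge Q^2\,(p\kappa\phi/\delta)^C$$

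samples, Algorithm 1 returns a graph $\widehat{\mathcal E}$ satisfying

$$\Pr\big(\Omega_\kappa\text{ and }\widehat{\mathcal E}\ne\mathcal E(\mathcal G)\big)\le\delta.$$

The probability is over the weights and the samples. The algorithm uses $O(np^2)+Q\,p^{O(1)}$ arithmetic operations.

The next result shows that the exponent cannot be improved by more than an additive constant. This holds already for the smaller class $s(\mathcal G)\le\ell$ and for constant $\kappa$.

**Theorem 2.** Let $p\ge100$ be a multiple of $\ell+1$, and suppose that

$$n\le\frac{p^3}{2200}\Big(\frac p\ell\Big)^{2\ell}.$$

For every estimator $\widehat{\mathcal E}$, possibly randomized, there is a $7\sqrt p$-random model with $s(\mathcal G)\le\ell$ such that

$$\Pr\big(\Omega_3\text{ and }\widehat{\mathcal E}\ne\mathcal E(\mathcal G)\big)\ge\tfrac12.$$

Other values of $p$ are handled by adding isolated nodes. Suppose that $\kappa\ge3$ and $\phi\ge7\sqrt p$ are polynomial in $p$. Then the sample complexity is $p^{2\ell+\Theta(1)}$ for each fixed $\ell$, on both classes of graphs. For growing $\ell$, the inequality $Q\le(ep/\ell)^\ell$ shows that the two theorems differ by a factor of at most $e^{2\ell}p^{O(1)}$.

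Theorem 1 covers small perturbations of worst-case models. It also covers the distribution on weights studied by Uhler et al. (2013).

**Corollary 3.** Fix $\ell$ and $\delta$, and let $c(\mathcal G)\le\ell$. In each of the following settings, $\mathcal E(\mathcal G)$ can be recovered with probability $1-\delta$.

1. Start from any weights satisfying $\Omega_\kappa$. Add to each an independent uniform perturbation on $[-h,h]$, where $h\le1/(4p\kappa)$. The sample size and running time are polynomial in $p$ and $1/h$.
2. Take unit noise variances and independent uniform weights on $[-1,1]$. The sample size and running time are polynomial in $w(\mathcal G)=\sum_\pi3^{-|\pi|}$. The sum runs over directed paths $\pi$, including single nodes, and $|\pi|$ counts edges.

*Proof.* By (1), $\Sigma^{-1}=UU^\top$, where $U$ has columns $r_v/\sigma_v$. In the first setting, $U$ changes by at most $ph\sqrt\kappa\le1/(4\sqrt\kappa)$ in operator norm, so $\Omega_{2\kappa}$ always holds.

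In the second setting, $\|\Sigma^{-1}\|\le p^2$. The products of weights along distinct directed paths with the same endpoints are uncorrelated, so $\mathbb E\operatorname{tr}\Sigma=w(\mathcal G)\ge p$. By Markov's inequality, $\Omega_\kappa$ has probability at least $1-\delta/2$ for $\kappa=\max(p^2,2w(\mathcal G)/\delta)$. Both claims follow from Theorem 1. ∎

Uhler et al. prove their lower bounds for trees, cycles and the bipartite graphs $K_{2,p-2}$. All three families have $c(\mathcal G)\le3$ and polynomially many directed paths, so polynomially many samples suffice for them.

### 3.1 Outline of methods

**Upper bound.** The algorithm shrinks a prefix set $A$, starting from $V$. From $M_A$ alone it lists $Q\,p^{O(1)}$ candidate sets for removal. If $M_A$ has a spurious edge, some candidate is closed under descendants and its removal makes a spurious edge disappear.

A wrong candidate can imitate this behavior only through an accidental cancellation. We express each cancellation as a small value of a quadratic form in the weights entering one node. A general quadratic form can be smaller than $\tau$ with probability about $\sqrt\tau$, which would lead to $Q^4$ samples. We show that all but $p^{O(1)}$ of our forms have two non-negligible singular values. For those, the probability is about $\tau\log(1/\tau)$. Accuracy about $1/Q$ is therefore enough, and about $Q^2$ samples provide it.

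**Lower bound.** We delete $p/(\ell+1)$ edges from a complete DAG whose order is hidden. Under a Wishart prior, data from the complete DAG carry no information about the order. Each deletion multiplies the marginal likelihood by at most about $\sqrt n$. Together these factors must exceed the number of possible equivalence classes.

## 4 Upper bound

The lemmas in Section 4.1 are proved in Appendix A, and those in Section 4.2 in Appendix B.

### 4.1 Shrinking a prefix set

Fix a prefix set $A$, write $M=M_A$, and assume $c(\mathcal G)\le\ell$. Children and descendants are taken within $A$. Neighbors, cliques and components refer to $M$.

**Definition 1** (Tail). A set $T\subseteq A$ is a *tail* if it is closed under descendants and no spurious edge has an endpoint in $T$.

Removing a tail leaves a prefix set, and every edge of $M$ at a tail is an edge of $\mathcal G$. We search for tails among sets that can be recognized from $M$.

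**Definition 2** (Peelable set). A set is *peelable* if its nodes can be deleted from $M$ one at a time, each being simplicial when deleted.

Lemma 7 in Appendix A establishes the following facts. For each $W\subseteq A$ there is a unique maximal peelable set $P(W)$ disjoint from $W$, and greedy deletion finds it. Every connected peelable set $Y$ has a *center*, meaning a node of $Y$ adjacent to all of $N(Y)$. The family $\mathcal K$ of maximal cliques that meet $P(\varnothing)$ has at most $p$ members and can be listed in polynomial time. Put

$$\mathcal Z=\{\varnothing\}\cup\{K\setminus R:\ K\in\mathcal K,\ |R|\le\ell\}.$$

**Definition 3** (Candidate). For an edge $ab$ of $M$ and $Z\in\mathcal Z$, let $D(a,b,Z)$ be the union of the components $Y$ of $P(Z\cup\{a,b\})$ with $a,b\in N(Y)$. Each resulting triple $(a,b,D)$ is a *candidate*. It is *valid* if $D$ is a tail and $ab$ is not an edge of $M_{A\setminus D}$.

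There are at most $p^2(1+pQ)$ candidates, and they depend only on $M$ and $\ell$.

**Lemma 1.** If $M$ has a spurious edge, then some candidate is valid.

We next describe the other candidates. Let $Y$ be a component of a candidate set $D$. Split it into

$$Y^{\uparrow}=Y\cap\mathrm{Anc}[N(Y)],\qquad Y^{\downarrow}=Y\setminus Y^{\uparrow}.$$

The *type* of $Y$ is the number of its centers that lie in $Y^\uparrow$. Call $Y$ *exposed* if there are an edge $uw$ of $M$ with $u\in Y$ and a set $Z\in\mathcal Z\cup\{N(Y)\}$ such that $Z\setminus\{u,w\}$ d-separates $u$ and $w$.

**Lemma 2.** Suppose $Y$ is not exposed. Then $Y^\downarrow$ is a tail. If $Y$ has type zero, then $Y=Y^\downarrow$. Every center in $Y^\uparrow$ is a parent of the last node of $N(Y)$.

**Lemma 3.** Only $O(p^5)$ candidates have all their components unexposed and of type at most one.

### 4.2 Bounding accidental cancellations

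In the next three lemmas all node sets are fixed before the weights are drawn, and $0<\eta,\gamma\le1/2$.

**Lemma 4.** Suppose $a,b\in B\subseteq V$ are adjacent in $\mathcal G$ or have a common child in $B$. Then

$$\Pr\big(\Omega_\kappa,\ |\Theta^B_{ab}|\le\eta\big)\lesssim\eta\log(1/\eta).$$

To reject unexposed components of positive type, we also examine regression coefficients.

**Definition 4** (Strength). Let $Y$ be connected and peelable, with distinct $a,b\in N(Y)$. For $v\in N(Y)$, form a matrix $R^v$ whose rows are the centers of $Y$ and whose columns are $\{a,b\}\setminus\{v\}$. Its $(y,j)$ entry is the coefficient of $X_j$ in the linear regression of $X_y$ on $X_{N(Y)\setminus\{v\}}$. The *strength* $\mathrm{str}(a,b,Y)$ is the smallest absolute value of an entry or a $2\times2$ minor of any $R^v$.

**Lemma 5.** If $Y$ is a connected tail and $a,b\in N(Y)$ are distinct, then $\Pr(\mathrm{str}(a,b,Y)\le\eta)\lesssim\sqrt\eta$.

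**Lemma 6.** Let $(a,b,D)$ be a candidate with an unexposed component $Y$ of type $j\ge1$. Then

$$\Pr\big(\Omega_\kappa,\ \mathrm{str}(a,b,Y)\ge\gamma,\ |\Theta^{A\setminus D}_{ab}|\le\eta\big)\lesssim
\begin{cases}\gamma^{-1}\sqrt\eta,&j=1,\\ \gamma^{-2}\,\eta\log(1/\eta),&j\ge2.\end{cases}$$

### 4.3 Learning the essential graph via Tail Peeling

Let $\Lambda=(p\kappa\phi)^{C_0}$ for a sufficiently large absolute constant $C_0$. Set

$$\gamma=(\delta/\Lambda)^2,\qquad\tau=(\delta/\Lambda)^7/Q.$$

**Algorithm 1** (Tail Peeling). Start with $A=V$, and repeat steps 1–6 until $A$ is empty.

1. Let $M$ be the graph on $A$ whose edges are the pairs with $|\widehat\Theta^A_{uw}|>\tau$.
2. Compute $\mathcal Z$ and the candidates from $M$. Let $\mathcal Z^+$ consist of $\mathcal Z$ and the sets $N(Y)$ for all components $Y$ of candidates.
3. Mark an edge $uw$ of $M$ as *refuted* if $|\widehat\Theta^{Z\cup\{u,w\}}_{uw}|\le\tau$ for some $Z\in\mathcal Z^+$.
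4. Accept a candidate $(a,b,D)$ if all three conditions hold:
   - **(A1)** $|\widehat\Theta^{A\setminus D}_{ab}|\le\tau$.
   - **(A2)** No refuted edge has an endpoint in $D$.
   - **(A3)** $\widehat{\mathrm{str}}(a,b,Y)\ge2\gamma$ for every component $Y$ of $D$.
5. Let $D$ be the set of the lexicographically first accepted candidate. If there is none, let $D=A$.
6. Record the edges of $M$ with an endpoint in $D$, and replace $A$ by $A\setminus D$.

Finally, consider each path $u-w-u'$ of recorded edges with $u,u'$ non-adjacent. Declare it a v-structure if $w$ was removed in a strictly earlier round than both $u$ and $u'$. Apply the Meek rules and return the result.

A candidate with $D=\varnothing$ fails (A1), so there are at most $p$ rounds.

*Proof of Theorem 1.* We compare the algorithm with a run that depends only on $\mathcal G$ and $\ell$.

**The ideal run.** This run uses $M_A$ in step 1 and accepts exactly the valid candidates. If there is none, then $A$ itself is a tail by Lemma 1. Every round thus removes a tail, $A$ remains a prefix set, and the recorded edges are exactly those of $\mathcal G$.

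Consider a path $u-w-u'$ with $u,u'$ non-adjacent, and the round in which $w$ is removed. If $u$ and $u'$ remain after that round, neither is a child of $w$, so the path is a v-structure. Conversely, if it is a v-structure, then $u,u'\in A$ in that round and $uu'$ is spurious. Neither node belongs to the removed tail. Hence the ideal run returns $\mathcal E(\mathcal G)$.

**Good weights.** Call the weights *good* if the following statements hold in every round of the ideal run.

- **(G1)** Each of these entries exceeds $2\tau$ in absolute value:
  - $\Theta^A_{uw}$, for every edge $uw$ of $M_A$;
  - $\Theta^{Z\cup\{u,w\}}_{uw}$, for every $Z\in\mathcal Z^+$ and every edge $uw$ of $\mathcal G$ within $A$;
  - $\Theta^{A\setminus D}_{ab}$, for every invalid candidate whose set $D$ is a tail.
- **(G2)** $\mathrm{str}(a,b,Y)\ge3\gamma$ for every connected tail $Y$ and distinct $a,b\in N(Y)$.
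- **(G3)** If a candidate has no exposed component and $D$ is not a tail, then $|\Theta^{A\setminus D}_{ab}|>2\tau$ or some component has strength below $\gamma$.

None of the sets in this list depends on the weights, so we may take union bounds.

Statement (G1) involves $Q\,p^{O(1)}$ entries, each covered by Lemma 4. Each round has at most $p$ connected tails by Lemma 8, and Lemma 5 covers them.

By Lemma 2, every candidate in (G3) has a component of positive type. If it has one of type at least two, we use the second bound of Lemma 6. By Lemma 3, only $O(p^5)$ candidates per round remain, and for those we use the first bound. Altogether,

$$\Pr(\Omega_\kappa\text{ and the weights are not good})\lesssim\sqrt\gamma+\frac{\sqrt\tau}{\gamma}+\frac{Q\,\tau\log(1/\tau)}{\gamma^2}.$$

Since $\log Q\le p$, the right side is $\lesssim\delta/\Lambda$, with a hidden constant independent of $C_0$. For large $C_0$, the probability is at most $\delta/2$.

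**Estimation.** Fix weights in $\Omega_\kappa$. By Fact 1, the inequality $\|\widehat\Sigma-\Sigma\|\le\tau/\Lambda$ holds with probability at least $1-\delta/2$ once

$$n\ge C_1\kappa^2\big(p+\log(4/\delta)\big)\Lambda^2/\tau^2,$$

where $C_1$ is an absolute constant. The sample size in the theorem meets this requirement for large $C$.

On this event, $\|\widehat\Theta^B-\Theta^B\|\le2\kappa^2\tau/\Lambda$ for all $B$ simultaneously. Regression coefficients have the form $\Sigma_{yW}\Theta^W$, so they and their $2\times2$ minors have errors $\lesssim\tau/\Lambda$. For large $C_0$, every estimate used by the algorithm therefore has error at most $\tau\le\gamma$.

**Correctness.** Assume that the weights are good and the estimates are this accurate. Suppose the algorithm has followed the ideal run up to the set $A$. By (1) and (G1), it computes $M=M_A$, and hence the same candidates.

A valid candidate has $\Theta^{A\setminus D}_{ab}=0$, so it passes (A1). It passes (A2) by (G1), because all edges at a tail are edges of $\mathcal G$. It passes (A3) by (G2), because the components of a tail are tails.

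Now take an invalid candidate. If $D$ is a tail, it fails (A1) by (G1). If it has an exposed component, it fails (A2). Otherwise it fails (A1) or (A3) by (G3).

The algorithm thus accepts exactly the valid candidates. By induction it follows the whole ideal run and returns $\mathcal E(\mathcal G)$.

**Running time.** Computing $\widehat\Sigma$ takes $O(np^2)$ operations. Each round performs $Q\,p^{O(1)}$ graph and matrix computations of dimension at most $p$. ∎

## 5 Lower bound

We use the Bartlett decomposition (Muirhead, 1982, Theorem 3.2.14), with the coordinates reversed.

**Fact 2.** Let $H$ be a $\nu\times p$ standard Gaussian matrix with $\nu\ge p$. Write $H^\top H/\nu=UU^\top$, where $U$ is upper triangular with positive diagonal. Then the entries of $U$ are independent, with $\nu U_{jj}^2\sim\chi^2_{\nu-p+j}$ and $U_{ij}\sim\mathcal N(0,1/\nu)$ for $i<j$.

*Proof of Theorem 2.* Put $k=p/(\ell+1)$ and $\nu=100p$.

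**The graphs.** Given an order $\pi$ of $V$, cut it into $k$ consecutive blocks of size $\ell+1$. Let $u_i,v_i$ be the last two nodes of block $i$. Obtain $\mathcal G_\pi$ from the complete DAG with order $\pi$ by deleting the $k$ edges $u_i\to v_i$.

In every DAG equivalent to $\mathcal G_\pi$, the common children of $u_i$ and $v_i$ are exactly the nodes of later blocks. Each other node of block $i$ is then a parent of $u_i$ or $v_i$. By acyclicity, its edges to later blocks also point forward. An undirected clique therefore lies in one block and omits $u_i$ or $v_i$. This gives $s(\mathcal G_\pi)\le\ell$.

The adjacencies and v-structures determine the ordered blocks and the unordered pairs $\{u_i,v_i\}$. We can thus choose a set $\Pi$ of orders with pairwise non-equivalent graphs and

$$|\Pi|=\frac{p!}{(2(\ell-1)!)^k}.$$

From $p!\ge(p/e)^p$ and $(\ell-1)!\le e(\ell/e)^\ell$, we obtain

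$$|\Pi|^{1/k}\ge\frac p{15}\Big(\frac p\ell\Big)^\ell. \tag{2}$$

**The prior.** Number the nodes according to $\pi$. Draw independent variances with $\nu\sigma_j^{-2}\sim\chi^2_{\nu-p+j}$. Given these, draw independent weights $\beta_{ij}\sim\mathcal N(0,\sigma_j^2/\nu)$ on the edges of $\mathcal G_\pi$. Let $\mathbb P_\pi$ be the resulting law of the $n$ samples.

Suppose we used the same prior on the complete DAG. By (1) and Fact 2, $\Sigma^{-1}$ would have the law of $H^\top H/\nu$, which is invariant under permutations. The corresponding law $\mathbb Q$ of the samples is therefore the same for every $\pi$.

By Fact 1, the singular values of $U$ lie in $[0.8,1.2]$ except with probability $2e^{-p/2}$. Passing to $\mathcal G_\pi$ sets $k$ entries of $U$ to zero, in distinct rows and columns. All of them are at most $0.1$ in absolute value, except with probability $2ke^{-p/2}$. The new singular values then lie in $[0.7,1.3]$. Hence $\Omega_3$ has probability at least $0.99$.

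**The likelihood ratio.** Let $x_j\in\mathbb R^n$ be the observations of node $j$. Given the variances, the marginal density of the data is a product of one integral per node. The integrals for $\mathbb P_\pi$ and $\mathbb Q$ differ only at $v_1,\dots,v_k$.

By Bayes' rule, their ratio at $v_i$ is the posterior density of $\beta_{u_iv_i}$ at zero divided by its prior density at zero. Both densities are taken in the complete DAG. The posterior of the weights entering $v_i$ is Gaussian with precision matrix $\sigma_{v_i}^{-2}(\nu I+L^\top L)$, where the columns of $L$ are the data of the preceding nodes.

The posterior variance of $\beta_{u_iv_i}$ is thus at least $\sigma_{v_i}^2/(\nu+\|x_{u_i}\|^2)$. So the ratio is at most $(1+\|x_{u_i}\|^2/\nu)^{1/2}$. This bound does not involve the variances. Integrating them out and applying the AM–GM inequality gives

$$\frac{d\mathbb P_\pi}{d\mathbb Q}\le\Big(1+\frac1{k\nu}\sum_{i=1}^k\|x_{u_i}\|^2\Big)^{k/2}.$$

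Let $E_\pi$ be the event $\sum_i\|x_{u_i}\|^2\le30nk$. By Markov's inequality, $\Pr(\Omega_3\setminus E_\pi)\le0.1$. On $E_\pi$, the likelihood ratio is at most $(1+0.3n/p)^{k/2}$.

**Conclusion.** Draw $\pi$ uniformly from $\Pi$. The events $\widehat{\mathcal E}=\mathcal E(\mathcal G_\pi)$ are disjoint, so their $\mathbb Q$-probabilities sum to at most one. Therefore

$$\Pr\big(E_\pi,\ \widehat{\mathcal E}=\mathcal E(\mathcal G_\pi)\big)\le\frac{(1+0.3n/p)^{k/2}}{|\Pi|}.$$

Put $m=p^2(p/\ell)^{2\ell}\ge10^4$. The hypothesis on $n$ and (2) give

$$1+0.3n/p\le m/3600\le|\Pi|^{2/k}/16.$$

The probability above is thus at most $1/4$. It follows that $\Omega_3$ holds and the estimator errs with probability at least $0.99-0.1-0.25>1/2$.

By averaging, this probability exceeds $1/2$ for some fixed $\pi$ and some fixed variances. Since $\Omega_3$ then has positive probability, each variance is at least $1/3$. The weights are independent with densities at most $\sqrt{3\nu/6.28}\le7\sqrt p$, as required. ∎

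## 6 Discussion

For random weights and polynomial conditioning, the failure of strong faithfulness does not prevent efficient causal discovery. The worst-case sample size over graphs with $s(\mathcal G)\le\ell$ is $p^{2\ell+\Theta(1)}$, and the same holds over the larger class $c(\mathcal G)\le\ell$.

The second statement is consistent with the $2^{\Omega(s)}$ lower bound on CI tests of Franquesa Monés et al. (2026). Their bound concerns distinguishing a graph from all other DAGs, whereas Algorithm 1 is promised a bound on $c(\mathcal G)$.

**Limitations and future work.** We have not optimized the polynomial factors, and a gap of $e^{2\ell}$ remains when $\ell$ grows faster than $\log p$. Deep, dense graphs with weights of constant size can have exponentially large condition numbers, and Theorem 1 gives no polynomial bound for them. Finally, condition (A3) uses regression coefficients. It would be interesting to know whether CI test outcomes alone can achieve the same exponent.

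## Appendix A: Omitted proofs on prefix sets

We keep the conventions of Section 4.1 and begin with three structural lemmas.

**Lemma 7.**

1. Unions of peelable sets are peelable, and so are components of peelable sets. Greedily deleting simplicial nodes outside $W$ yields $P(W)$.
2. Every nonempty connected peelable set has a center.
3. The family $\mathcal K$ has at most $p$ members and can be listed in polynomial time.

*Proof.* (1) A simplicial node stays simplicial when other nodes are deleted. After peeling one set, we can therefore peel the remaining nodes of another in their original order. This proves the claims about unions and greedy deletion. A component can be peeled on its own because it has no neighbor in another component.

(2) Suppose $|Y|>1$, and let $y$ be peeled first. It has a neighbor $y'\in Y$, which is adjacent to all other neighbors of $y$. After deleting $y$, the set $Y\setminus\{y\}$ is thus connected and has the same outside neighbors as $Y$. By induction, the node peeled last is a center.

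(3) Fix a peeling order of $P(\varnothing)$. For $K\in\mathcal K$, let $x$ be its node peeled first. At that moment, $x$ and its remaining neighbors form a clique containing $K$, and hence equal to $K$. So it suffices to examine one clique per peeled node. ∎

**Lemma 8.** Every tail is peelable. Each of its components $Y$ is a tail containing a node $c$ with $Y=\mathrm{Des}[c]$ and $N(Y)=\mathrm{Pa}(c)$.

*Proof.* Let $T$ be a tail. Every neighbor of a node of $T$ is a parent or a child of it, and its children lie in $T$. Delete $T$ in reverse topological order. The remaining neighbors of each deleted node are its parents, which form a clique.

Suppose $y\in T$ has a parent in $T$, and let $x$ be the last such parent. Any other parent $w$ of $y$ is adjacent to $x$ in $M$, and hence in $\mathcal G$. It cannot be a child of $x$, by the choice of $x$. Thus $\mathrm{Pa}(y)\subseteq\mathrm{Pa}[x]$.

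Define the root of $y$ to be the root of $x$, and let a node with no parent in $T$ be its own root. By induction, every parent of $y$ in $T$ has the same root as $y$, and every parent outside $T$ is a parent of that root. Each component therefore has a single root $c$, and the claims follow. ∎

**Lemma 9.** Let $T$ be a tail and $Z$ a maximal clique of $M[A\setminus T]$. Then $Z$ extends to a maximal clique of $M$ by adding at most $\ell$ nodes. If $Z$ is not maximal in $M$, then $Z=\mathrm{Pa}(y)$ for some $y\in T$. If $Z$ meets $P(\varnothing)$, then $Z\in\mathcal Z$.

*Proof.* Restore the nodes of $T$ in topological order. Maintain a maximal clique $K$ of the restored graph, starting with $K=Z$. Add a restored node $y$ to $K$ exactly when it is adjacent to all of $K$.

When $y$ is restored, its neighbors are its parents, and they form a clique. If $y$ is added, maximality forces $K=\mathrm{Pa}(y)$ just before the addition. The added nodes therefore form a covered path, so there are at most $\ell$ of them. All three claims follow. ∎

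### A.1 Proof of Lemma 1

Let $b$ be the last endpoint of a spurious edge. Then $T=\mathrm{Des}(b)$ is a tail. Let $S\ne\varnothing$ be the set of nodes joined to $b$ by spurious edges. The set $J=\mathrm{Pa}[b]\cup S$ consists of $b$ and its neighbors outside $T$.

We first find $a\in S$ and $Z\in\mathcal Z$ such that

$$Z\cap T=\varnothing,\quad\text{and every common neighbor of }a,b\text{ in }P(Z\cup\{a,b\})\text{ lies in }T. \tag{3}$$

If $\mathrm{Pa}[b]$ meets $P(\varnothing)$, let $Z_0$ be a maximal clique of $M[A\setminus T]$ containing $\mathrm{Pa}[b]$. Otherwise let $Z_0=\varnothing$. In both cases $Z_0\in\mathcal Z$, using Lemma 9 in the first, and $P(Z_0)$ misses $\mathrm{Pa}[b]$.

If $P(Z_0)$ also misses $S$, then (3) holds with $Z=Z_0$ and any $a\in S$.

Otherwise peel $P(Z_0)$, and let $a$ be the node of $S$ peeled first. All of $J$ is present at that moment, so $a$ and its neighbors in $J$ form a clique. Extend this clique to a maximal clique $Z$ of $M[A\setminus T]$. Since $a\in P(\varnothing)$, Lemma 9 gives $Z\in\mathcal Z$. This set contains every common neighbor of $a,b$ outside $T$, so (3) holds.

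Put $P=P(Z\cup\{a,b\})$, which contains $T$ by Lemma 8. Let $T'\subseteq T$ consist of the common children of $a,b$ and their descendants. Then $T'$ is a tail. Every common neighbor of $a,b$ in $T$ is a common child, since $T$ is a tail and $a,b\notin T$. By (3), every common neighbor in $P$ therefore lies in $T'$.

Consider a component $\mathrm{Des}[c]$ of $T'$. Its root $c$ is a common child of $a,b$. Its outside neighbors $\mathrm{Pa}(c)$ are $a$, $b$, and common neighbors of $a,b$ outside $T'$. None of these lies in $P$. So this component is a component of $P$, adjacent to both $a$ and $b$.

Conversely, a component of $P$ adjacent to both nodes has a center. This center is a common neighbor of $a,b$, so it lies in $T'$. Hence $D(a,b,Z)=T'$. The edge $ab$ is spurious and $T'$ contains all common children, so the candidate is valid. ∎

### A.2 Proof of Lemma 2

Write $N=N(Y)$, and note that $Y\subseteq P(\varnothing)$.

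**The set $Y^\downarrow$ is a tail.** A child of a node of $Y^\downarrow$ lies in $Y\cup N$ and outside $\mathrm{Anc}[N]$. So $Y^\downarrow$ is closed under descendants.

Suppose it meets a spurious edge, and let $u$ be its last node on such an edge $uw$. Then $\mathrm{Des}(u)$ is a tail and does not contain $w$. Extend $\mathrm{Pa}[u]$ to a maximal clique $Z$ of $M[A\setminus\mathrm{Des}(u)]$. Lemma 9 gives $Z\in\mathcal Z$. By the local Markov property, $Z\setminus\{u,w\}$ d-separates $u$ and $w$. Then $Y$ is exposed, a contradiction.

**If $Y^\uparrow$ is nonempty, it contains a center.** Take a center $y$ of $Y$, and suppose $y\in Y^\downarrow$. By Lemma 8, the outside neighbors of the component of $Y^\downarrow$ containing $y$ form a clique. This clique contains $N$. Since $Y$ is connected, it also contains a node of $Y^\uparrow$, and that node is a center.

**Centers in $Y^\uparrow$ are parents of the last node of $N$.** Let $v$ be the last node of $N$, which is also the last node of $\mathrm{Anc}[N]$. Suppose a center $z\in Y^\uparrow$ is not a parent of $v$. We show that the edge $zv$ exposes $Y$.

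First suppose that $v$ has no parent in $Y$. The moral graph of $\mathrm{Anc}[N]$ is a subgraph of $M$, and the only neighbors of $v$ in it are its parents. Any path from $z$ to $v$ in this graph must therefore leave $Y$ through $N\setminus\{v\}$. By moralization, $N\setminus\{v\}$ d-separates $z$ and $v$.

Now suppose that $v$ has a parent $w\in Y$. Extend $\mathrm{Pa}[v]$ to a maximal clique $Z$ of $M[A\setminus Y^\downarrow]$. Lemma 9 gives $Z\in\mathcal Z$. Since $w\in Z$, we have $Z\subseteq Y^\uparrow\cup N$, so $Z$ contains no descendant of $v$. By the local Markov property, $Z\setminus\{z,v\}$ d-separates $z$ and $v$. ∎

### A.3 Proof of Lemma 3

An unexposed component of type zero is a connected tail. By Lemma 8, there are at most $p$ of these.

Let $Y$ be unexposed of type one, with center $z\in Y^\uparrow$. The node peeled last in $Y$ is simplicial with neighborhood $N(Y)$, so $N(Y)\cup\{z\}$ is a clique. It is maximal in $M[A\setminus Y^\downarrow]$, because any node extending it would be a second center in $Y^\uparrow$.

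By Lemma 9, this clique belongs to $\mathcal K$ or is the parent set of a node. This leaves at most $2p$ choices for the clique and $p$ choices for $z$. They determine $Y$, which is the component of $A\setminus N(Y)$ containing $z$. In total there are at most $3p^2$ unexposed components of type at most one.

Now let $D=D(a,b,Z)$ with $Z\subseteq K\in\mathcal K$, and put $Z'=K\setminus D\supseteq Z$. Since $D$ is peelable,

$$D\subseteq P(Z'\cup\{a,b\})\subseteq P(Z\cup\{a,b\}).$$

The components of $D$ are thus components of the middle set, and no other component of it is adjacent to both $a$ and $b$. So $D=D(a,b,Z')$ is determined by $a$, $b$, $K$ and $K\cap D$.

The clique $K$ meets at most one component of $D$. For the candidates being counted, $K\cap D$ therefore has at most $3p^2+1$ possible values. There are at most $p^3$ choices of $(a,b,K)$, and at most $p^2$ further candidates come from $Z=\varnothing$. ∎

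## Appendix B: Omitted proofs on cancellations

We first bound the probability that a quadratic form is small. The square-root rate in part (i) is the familiar one for quadratics; compare Carbery and Wright (2001).

**Lemma 10.** Let $r=(1,r_1,\dots,r_m)$, where $m<p$ and the $r_i$ are independent with densities at most $\phi$. Let $F$ be a symmetric matrix with singular values $\mu_1\ge\mu_2\ge\cdots$, and let $0<\eta\le1/2$.

(i) If $\mu_1>0$, then $\Pr(|r^\top Fr|\le\eta\mu_1,\ \|r\|\le\kappa)\lesssim\sqrt\eta$.

(ii) If $\mu_2>0$, then $\Pr(|r^\top Fr|\le\eta\mu_2,\ \|r\|\le\kappa)\lesssim\eta\log(1/\eta)$.

*Proof.* We use three observations.

(a) For a unit vector $\xi$, we have $\Pr(|\xi^\top r|\le t,\ \|r\|\le\kappa)\lesssim t$. If $\|(\xi_1,\dots,\xi_m)\|\le1/(2\kappa)$, then $\|r\|\le\kappa$ forces $|\xi^\top r|>1/3$. Otherwise some $i\ge1$ has $|\xi_i|\ge1/(2\kappa\sqrt p)$, and we condition on all coordinates except $r_i$.

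(b) For a univariate polynomial $f$ of degree at most two, the set $\{|f|\le\eta,\ |f'|\ge t\}$ has length at most $4\eta/t$. This follows by treating the intervals $\{f'\ge t\}$ and $\{f'\le-t\}$ separately.

(c) Put $q=r^\top Fr$. If $|q|\le\eta$, $\|r\|\le\kappa$ and $\|Fr\|\ge t\ge2\eta$, then $|\partial_iq|\ge t/(2\kappa\sqrt p)$ for some $i\ge1$. To see this, write $Fr=(w_0,w')$. Then $|w_0|\le\eta+\kappa\|w'\|$, so $\|w'\|\ge t/(4\kappa)$, and the gradient of $q$ is $2w'$.

For (i), scale $F$ so that $\mu_1=1$, and put $t=2\sqrt\eta$. The part of the event with $\|Fr\|\le t$ has probability $\lesssim t$, by (a) applied to an eigenvector for $\mu_1$. The rest has probability $\lesssim\eta/t$ by (b) and (c).

For (ii), scale so that $\mu_2=1$. The same arguments bound the parts with $\|Fr\|\le2\eta$ or $\|Fr\|\ge1$ by $\lesssim\eta$. Cover the rest by $O(\log(1/\eta))$ ranges $t\le\|Fr\|\le2t$ with $t\ge2\eta$. Fix one range and the index $i$ supplied by (c).

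The plane spanned by eigenvectors for $\mu_1$ and $\mu_2$ contains a unit vector $\xi$ with $\xi_i=0$. On our event,

$$|\xi^\top r|\le\|Fr\|\le2t,\qquad\|(r_j)_{j\ne i}\|\le\kappa.$$

The bounds on $|\xi^\top r|$ and $\|(r_j)_{j\ne i}\|$ do not involve $r_i$, and by (a) they hold with probability $\lesssim t$. Given the other coordinates, (b) bounds the conditional probability of our event by $\lesssim\eta/t$. The product is $\lesssim\eta$. Summing over ranges and indices proves (ii). ∎

Next we isolate the dependence of a precision entry on the weights entering one node. Let $A$ be a prefix set, let $a,b,v\in B\subseteq A$ with $a\ne b$, and put $D=A\setminus B$. Define

$$\Psi=\sum_{u\in A\setminus\{v\}}\sigma_u^{-2}r_ur_u^\top.$$

For $j\in B$, let $g_j\in\mathbb R^A$ equal $e_j$ on $B$ and $-\Psi_{DD}^{-1}\Psi_{Dj}$ on $D$. Padding $\Psi_{DD}^{-1}$ with zeros, set

$$\alpha=g_a^\top\Psi g_b,\qquad\Gamma=\sigma_v^2e_ve_v^\top+\Psi_{DD}^{-1},\qquad S=\tfrac12(g_ag_b^\top+g_bg_a^\top).$$

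Let $F$ be the principal submatrix of $\alpha\Gamma+S$ on $\mathrm{Pa}[v]$. None of these objects depends on the weights entering $v$.

**Lemma 11.** The matrix $\Psi_{DD}$ is invertible, and

$$\Theta^B_{ab}=\frac{r_v^\top(\alpha\Gamma+S)r_v}{r_v^\top\Gamma r_v}.$$

On $\Omega_\kappa$, we have $|\alpha|,\|g_a\|,\|g_b\|,\|\Gamma\|\lesssim1$, and the restriction of $\Gamma$ to $D\cup\{v\}$ is at least $\kappa^{-1}I$.

*Proof.* Let $X^\circ$ solve the structural equations with the equation of $v$ replaced by $X^\circ_v=0$. The precision matrix of $X^\circ_{A\setminus\{v\}}$ is the restriction of $\Psi$ to $A\setminus\{v\}$. In particular, $\Psi_{DD}$ is positive definite.

By the Schur complement formula, $x^\top\Theta^Bx$ is the minimum of the quadratic form $\Theta^A$ over extensions of $x\in\mathbb R^B$. Write an extension as $g+h$, where $g=\sum_jx_jg_j$ and $h$ is supported on $D$. Since $\Psi g$ vanishes on $D$, its value is

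$$g^\top\Psi g+h^\top\Psi h+\sigma_v^{-2}(r_v^\top g+r_v^\top h)^2.$$

The minimum over $h$ is $g^\top\Psi g+(r_v^\top g)^2/(r_v^\top\Gamma r_v)$. Comparing coefficients gives the formula.

For the bounds, put $t=\Sigma r_v/\sigma_v^2$. Then $t_v=1$ and $r_u^\top t=0$ for $u\ne v$, so $X^\circ=X-X_vt$. On $\Omega_\kappa$ we have $\|t\|^2\le\kappa/\sigma_v^2\le\kappa^2$. The covariance of $X^\circ$ thus has norm at most $\kappa(1+\kappa)^2$.

Also $0\preceq\Psi\preceq\Theta^A\preceq\kappa I$. Hence the eigenvalues of $\Psi_{DD}^{-1}$ lie in $[\kappa^{-1},\kappa(1+\kappa)^2]$, and the bounds follow. ∎

In the proofs of Lemmas 4 and 6 we condition on all weights except those entering $v$. We may assume that they extend to a point of $\Omega_\kappa$, since otherwise the event in question is impossible. The bounds of Lemma 11 then hold. With $r$ denoting $r_v$ restricted to $\mathrm{Pa}[v]$,

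$$\Omega_\kappa\text{ and }|\Theta^B_{ab}|\le\eta\quad\Longrightarrow\quad\|r\|\le\kappa\text{ and }|r^\top Fr|\lesssim\eta. \tag{4}$$

By Lemma 10, it remains to bound singular values of $F$ from below. We may do so on a submatrix, because passing to a submatrix cannot increase a singular value.

### B.1 Proof of Lemma 4

Take $A=V$. If $a,b$ have a common child in $B$, let $v$ be that child. Otherwise assume $a\to b$ and let $v=b$. In these two cases, the submatrix of $F$ on $\{a,b\}$ is respectively

$$\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}0&1/2\\1/2&\alpha\sigma_v^2\end{pmatrix}.$$

Its determinant is $-1/4$ and its norm is $\lesssim1$. Thus $\mu_2(F)\gtrsim1$, and (4) and Lemma 10(ii) give the claim. ∎

### B.2 Proof of Lemma 5

Fix $v\in N(Y)$ and a center $y$. Since $Y$ is a tail, every node of $N(Y)$ is a parent of $y$. The regression of $X_y$ on $X_{N(Y)\setminus\{v\}}$ is the sum, over parents $u$, of $\beta_{uy}$ times the regression of $X_u$. The regressions of the parents do not depend on the weights entering $y$.

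For a column $j$, the entry $R^v_{yj}$ is therefore $\beta_{jy}$ plus a term free of $\beta_{jy}$. The other entry of that row, if present, is also free of $\beta_{jy}$, as are the rows of earlier centers.

Each entry is thus at most $\sqrt\eta$ in absolute value with probability at most $2\phi\sqrt\eta$. The minor on $y$ and an earlier center $y'$ is affine in $\beta_{ay}$, with slope $\pm R^v_{y'b}$. If this slope exceeds $\sqrt\eta$ in absolute value, the minor lies in $[-\eta,\eta]$ with conditional probability at most $2\phi\sqrt\eta$. A union bound over the $O(p^3)$ entries and minors completes the proof. ∎

### B.3 Proof of Lemma 6

Let $v$ be the last node of $N=N(Y)$, and put $B=A\setminus D$. By Lemma 2, each center $z\in Y^\uparrow$ is a parent of $v$. We claim that

$$g_i(z)=R^v_{zi}\qquad\text{for }i\in\{a,b\}\setminus\{v\}. \tag{5}$$

By the definition of $g_i$, the regression of $X^\circ_z$ on $X^\circ_{B\setminus\{v\}}$ has coefficients $g_i(z)$. The matrix $\Psi$ vanishes on non-edges of $M$, and $Y$ is a component of $D$. So these coefficients vanish outside $N$, and this is also the regression on $X^\circ_{N\setminus\{v\}}$. Neither $z$ nor any node of $N\setminus\{v\}$ descends from $v$, so $X^\circ=X$ on these nodes. This proves (5).

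We may therefore assume that the entries in (5), and their $2\times2$ minors, are at least $\gamma$ in absolute value. Otherwise the conditioning already rules out $\mathrm{str}(a,b,Y)\ge\gamma$. By symmetry, either $v=b$ or $v\notin\{a,b\}$.

**One center $z$.** If $v=b$, then $F_{vz}=g_a(z)/2$. If $v\notin\{a,b\}$, then

$$F_{vv}=\alpha\sigma_v^2,\qquad F_{zz}=\alpha\Gamma_{zz}+g_a(z)g_b(z),$$

so $\gamma^2\lesssim|F_{vv}|+|F_{zz}|$. In both cases $\mu_1(F)\gtrsim\gamma^2$. Now (4) and Lemma 10(i) give the first bound.

**Two centers $z,z'$.** Restrict all vectors and matrices to $\{v,z,z'\}$. The matrix with columns $g_a,g_b$ has a $2\times2$ minor of absolute value at least $\gamma$. For $v=b$, use the rows $v,z$; otherwise use the rows $z,z'$.

The eigenvalues of $S$ are $0$ and

$$\lambda_\pm=\tfrac12\big(g_a^\top g_b\pm\|g_a\|\|g_b\|\big).$$

By the Cauchy–Binet formula, $-\lambda_+\lambda_-\ge\gamma^2/4$. Since $|\lambda_\pm|\lesssim1$, the number $\lambda=\min(\lambda_+,-\lambda_-)$ satisfies $\lambda\gtrsim\gamma^2$.

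Replacing $(\alpha,S)$ by $(-\alpha,-S)$ if necessary, assume $\alpha\ge0$. The largest eigenvalue of $\alpha\Gamma+S$ is then at least $\lambda$. If $\alpha\|\Gamma\|\le\lambda/2$, its smallest eigenvalue is at most $-\lambda/2$. Otherwise its middle eigenvalue is at least $\alpha/\kappa\gtrsim\lambda$, because $\Gamma\succeq\kappa^{-1}I$ on these coordinates.

In either case $\mu_2(F)\gtrsim\gamma^2$. The second bound follows from (4) and Lemma 10(ii). ∎

## Appendix C: A worked example of Algorithm 1

Let $\mathcal G$ have the edges $1\to3$, $2\to3$ and $3\to4$. Take $\ell=1$, with good weights and accurate estimates.

**Round 1.** The moral graph has the edges $12$, $13$, $23$ and $34$. The nonempty candidates are $(1,2,\{3,4\})$, $(1,3,\{2\})$ and $(2,3,\{1\})$. The set $\{1,2\}\in\mathcal Z$ refutes the edge $12$, so the last two fail (A2). The first is valid and is accepted. The algorithm records $13$, $23$ and $34$, and removes $\{3,4\}$.

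**Round 2.** The moral graph on $\{1,2\}$ has no edge. There are no candidates, so both nodes are removed.

**Orientation.** Node $3$ was removed before nodes $1$ and $2$, which gives the v-structure $1\to3\leftarrow2$. The Meek rules then orient $3\to4$, and the output is $\mathcal E(\mathcal G)$.
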